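# Solvency and optimal consumption for stochastic Volterra cash flows

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much can be consumed from a linear stochastic Volterra cash flow without driving it negative. The interest rate is a constant $\alpha\ge0$, there are no jumps, and the noise acts through a nonconstant completely monotone kernel with at most a square-integrable power singularity. We show that solvency is equivalent to a family of pathwise budget constraints. Under any delay of information, the admissible consumption rates are exactly those below an explicit deterministic cap. For the fractional kernel with $H<1/2$ the cap is $\alpha+(H+\frac12)/(T-t)$. If the discount rate is at least $2\alpha$, this cap is the unique optimal deterministic rate for logarithmic recursive utility, at every nonzero volatility. Under a uniform kernel bound and convergence of the caps to a positive continuous limit, we also find the limit of the value as the memory vanishes. For $\alpha=0$ and a positive constant discount rate, the value is discontinuous at $H=1/2$, even under full information.

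## 1 Introduction

This paper determines which consumption policies a cash flow with memory can finance, and what this restriction costs the consumer. Consider the cash flow $X=X^c$ given by
$$X(t)=\xi+\int_0^t(\alpha-c(s))X(s)\,ds+\sigma\int_0^tK(t-s)X(s)\,dB(s),\qquad t\in[0,T).\tag{1.1}$$
Here $\xi>0$, $\alpha\ge0$ and $\sigma\neq0$ are constants, and $B$ is a Brownian motion with completed filtration $\mathbb F$. This is the model of Agram, Øksendal and Yakhlef [4], without jumps and with the memory placed in the noise. Its special feature is that shocks fade through $K$, while withdrawals are permanent.

**Assumption (K).** The kernel $K$ is completely monotone and nonconstant on $(0,\infty)$, and $K(t)\le At^{\eta-1/2}$ on $(0,T]$ for some $A>0$ and $\eta\in(0,\frac12]$.

A *rate* is a predictable process $c\ge0$ with $\int_0^tc\,ds<\infty$ a.s. for all $t<T$. Rates which agree $dt\otimes P$-a.e. are identified. A rate is *solvent* if $X^c\ge0$, and *admissible* if $X^c>0$ $dt\otimes P$-a.e. For a subfiltration $\mathbb G$, let $\mathcal U_{\mathbb G}$ be the set of admissible $\mathbb G$-predictable rates. The information is *full* if $\mathbb G=\mathbb F$. It is *delayed* if, for some $\delta>0$, $\mathcal G_t\subseteq\mathcal F_{(t-\delta)^+}$ for all $t$. Delayed information includes the case of deterministic rates.

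Let $\gamma$ be a bounded deterministic discount rate, and put $\lambda(t)=\exp(-\int_0^t\gamma\,ds)$ and $\Lambda(t)=\int_t^T\lambda\,ds$. The recursive utility [12] with aggregator $\ln(cX)-\gamma Y$ has initial value
$$J(c)=\mathbb E\int_0^T\lambda(t)\ln\big(c(t)X^c(t)\big)\,dt,$$
which is to be maximised over $\mathcal U_{\mathbb G}$. For $K\equiv1$, the optimal rate and the value are those of Merton [20]:
$$c_{\rm M}=\frac{\lambda}{\Lambda},\qquad V_{\rm M}=\int_0^T\lambda(t)\Big(\ln\frac{\xi\lambda(t)}{\Lambda(0)}+\big(\alpha-\tfrac12\sigma^2\big)t\Big)dt.$$
In that case every rate is admissible. We ask: *which rates remain admissible when there is memory, and does a small memory have a small cost?*

The answer involves the resolvent of the first kind, that is, the measure $L$ with $K*L=1$. By [13, Chapter 5, Theorem 5.4], $L=b\delta_0+\ell(t)dt$, where $b\ge0$ and $\ell$ is locally integrable and completely monotone. Since $K$ is nonconstant, $\ell>0$. Define
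$$h=-\ell'/\ell,\qquad \bar c(t)=\alpha+h(T-t).\tag{1.2}$$
The function $h$ is nonnegative, and it is nonincreasing because $\ell$ is log-convex. Laplace transforms give the following examples, where $0<H<\frac12$, $0<\varepsilon\le1$ and $\mu>0$.

| $K(t)$ | $\ell(t)$ | $h(t)$ |
|---|---|---|
| $K_H(t)=t^{H-1/2}/\Gamma(H+\frac12)$ | $t^{-H-1/2}/\Gamma(\frac12-H)$ | $(H+\frac12)/t$ |
| $1-\varepsilon+\varepsilon e^{-\mu t}$ | $\varepsilon\mu e^{-(1-\varepsilon)\mu t}$ | $(1-\varepsilon)\mu$ |

Section 2 characterises the solvent rates, and shows that under delayed information admissibility means $c\le\bar c$. Section 3 shows that raising a deterministic rate, up to the cap, lowers $X/\mathbb EX$ in the convex order. In Section 4 this yields the optimal deterministic rate whenever $0<\bar c\le c_{\rm M}$. The table shows that $h$ can have a finite limit as $K\to1$. The constraints then survive the disappearance of the memory, and Theorem 4.3 identifies the resulting loss. We do not determine the optimal rate for a fixed kernel under nontrivial information.

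Nonnegativity for stochastic Volterra equations whose drift and noise share a kernel is studied in [1, 2, 3, 5, 9]. Examples of its failure for linear equations are given in [22]. Guyon, Jeannin and Jourdain [14] use $L$ in an uncontrolled volatility model with two kernels, and deduce a deterministic price bound from nonnegativity. Convex ordering of Volterra processes through their coefficients is the subject of [15].

The closest work is [4]. For deterministic $\gamma$, its Theorem 4.1 asserts that $c_{\rm M}$ is optimal regardless of the bounded kernels and of $\mathbb G$. Corollary 2.5 below shows that this fails: under (K), $c_{\rm M}$ is never solvent. The computation in [4] cancels the memory terms in the product of the state and the adjoint process at each time, whereas duality cancels them only after integration over $[0,T]\times\Omega$.

## 2 Solvency conditions

Assumption (K) is in force throughout. Existence, uniqueness and stability of continuous solutions are recalled in the Appendix. Fix $p>3/\eta$. The letter $R$ denotes constants depending only on $\xi,\alpha,\sigma,T,A,\eta,p$.

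If $c$ is solvent, both $X$ and $\int_0^\cdot cX\,ds$ are nonnegative. Move the second of these to the left side of (1.1). Localisation, the maximal inequality (5.1) and Gronwall's lemma then give
$$\mathbb E\sup_{t<T}\Big(X(t)+\int_0^tcX\,ds\Big)^p\le R.\tag{2.1}$$
In particular, $J(c)$ is well defined in $[-\infty,\infty)$.

For a continuous adapted process $g$, put $G=\int_0^\cdot g\,dB$ and $M(t)=\int_0^tK(t-s)g(s)\,dB(s)$. The stochastic Fubini theorem gives, as in [3, Lemma 2.6],
$$\int_0^tM(s)\,ds=(K*G)(t),\qquad L*M=G.\tag{2.2}$$

### 2.1 A sufficient condition

The following lemma is a pathwise form of the extremum principle for fractional derivatives; compare [19].

**Lemma 2.1.** *Let $x\ge0$, let $f$ be predictable with locally bounded paths on $[0,T)$, and let $X$ be continuous and adapted, with*
$$X(t)=x+\int_0^tf(s)\,ds+\sigma\int_0^tK(t-s)X^+(s)\,dB(s).$$
*Suppose that a.s., at every $t$ with $X(t)<0$, we have $f(t)\ge0$ and*
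$$\Theta(t):=x\ell(t)+\int_0^t\ell(t-s)\big\{h(t-s)X^+(s)+f(s)\big\}ds\ge0.$$
*Then $X\ge0$.*

*Proof.* Use (2.2) with $g=\sigma X^+$, so that $M=X-x-\int_0^\cdot f\,ds$. If a path takes a negative value, choose $t>0$ with $X(t)=\min_{[0,t]}X<0$. Then $G$ is constant near $t$, so $M$ is smooth near $t$ by the first identity in (2.2). Since $f\ge0$ near $t$, we have $M(t)\le M(s)$ for $s$ slightly smaller than $t$. Thus $M'(t)\le0$.

Differentiating the second identity in (2.2) gives
$$0=bM'(t)+\ell(t)M(t)-\int_0^t\ell'(t-s)\big(M(t)-M(s)\big)ds.$$
To check this formula, split $M$ into a $C^1$ function vanishing at $0$ and a function vanishing near $t$. Now insert the expression for $M$ and apply Fubini's theorem:
$$0=bM'(t)+\ell(t)X(t)+\int_0^t|\ell'(t-s)|\big(X(t)+X^-(s)\big)ds-\Theta(t).$$
All four terms are nonpositive and the second is negative, a contradiction. $\square$

For a deterministic rate put
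$$m^c(t)=\mathbb EX^c(t)=\xi\exp\int_0^t(\alpha-c)\,ds,\qquad Z^c=X^c/m^c.$$
Let $\tilde Z^c$ be the same process with $2\sigma$ in place of $\sigma$.

**Theorem 2.2.** *Every rate $c\le\bar c$ is admissible, and $X^c\ge X^{\bar c}$. If $c$ is also deterministic, then*
$$\mathbb E\big[1/Z^c(t)\big]\le\mathbb E\big[\tilde Z^c(t)^2\big]<\infty,\qquad t<T.\tag{2.3}$$

*Proof.* Since $h$ is nonincreasing, $\alpha+h(t-s)-c(s)\ge0$ for $s<t\le T$. Solve (1.1) with $X^+$ in place of $X$ on the right side. Lemma 2.1, with $f=(\alpha-c)X^+$, shows that the solution is nonnegative. Hence it equals $X^c$.

The difference $D=X^c-X^{\bar c}$ starts at $0$ and has drift $(\bar c-c)X^c+(\alpha-\bar c)D$ and noise coefficient $\sigma D$. The same argument, with $D^+$ in place of $D$, gives $D\ge0$.

Let $c$ be deterministic. By (1.1) and induction, the component of $Z^c(t)$ in the $k$-th Wiener chaos is proportional to $\sigma^k$. Hence $Z^c(t)=\mathcal T_{1/2}\tilde Z^c(t)$, where $\mathcal T_r$ is the Ornstein–Uhlenbeck operator. The cap does not depend on $\sigma$, so $\tilde Z^c(t)\ge0$. Borell's inequality (Section 5.2) and Hölder's inequality give
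$$\big(\mathbb E[1/Z^c(t)]\big)^{-1}\ge\big(\mathbb E[\tilde Z^c(t)^{1/2}]\big)^2\ge\frac{(\mathbb E\tilde Z^c(t))^3}{\mathbb E[\tilde Z^c(t)^2]}.$$
This proves (2.3). In particular $X^{\bar c}(t)>0$ a.s. for each $t<T$, so every rate below $\bar c$ is admissible. $\square$

Related bounds on negative moments of multiplicative chaos appear in [18].

### 2.2 Necessary conditions

Write $C=cX$ for the amount consumed. For $0\le t<u\le T$ define
$$F(t,u)=\xi\ell(u)+\int_0^t\ell(u-s)\big\{(\alpha+h(u-s))X(s)-C(s)\big\}ds,\qquad\Phi(t,u)=\frac{F(t,u)}{\ell(u-t)}.\tag{2.4}$$
Then
$$\partial_t\Phi=h(u-t)(X-\Phi)+\alpha X-C,\qquad\Phi(0,u)=\xi.\tag{2.5}$$
Thus $\Phi(\cdot,u)$ is a book value. It records interest and consumption at once, but recognises random gains only at the speed $h(u-t)$.

**Theorem 2.3 (Budget constraints).** *A rate is solvent if and only if, almost surely, $F(t,u)\ge0$ for all $0\le t<u\le T$.*

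For example, if $K(t)=e^{-\mu t}$ and $\alpha=0$, solvency means that $\int_0^TC\,dt\le\xi$ a.s., however small $\mu>0$ is.

*Proof.* Use (2.2) with $g=\sigma X$, so that $M=X-\xi+\int_0^\cdot(c-\alpha)X\,ds$.

*Necessity.* Fix $t<T'<T$ and $0\le\varphi\in C_c^\infty(t,T')$. The function $\psi(s)=\int\varphi(s+r)L(dr)$ is smooth, nonnegative and zero for $s\ge T'$. By (2.2),
$$\int\varphi\,dG=-\int\varphi'\,(L*M)\,ds=-\int\psi'M\,ds.$$
An integration by parts turns this into
$$\sigma\int_t^{T'}\varphi X\,dB+\xi\psi(0)+\int_0^{T'}\big(\psi'+(\alpha-c)\psi\big)X\,ds=0.$$
For $s\le t$ we have $\psi(s)=\int\varphi(u)\ell(u-s)du$. Hence $\xi\psi(0)$ and the part of the last integral over $[0,t]$ add up to $I:=\int\varphi(u)F(t,u)du$. Since $c\psi X\ge0$,
$$I\ge-\sigma\int_t^{T'}\varphi X\,dB-\|\psi'+\alpha\psi\|_\infty\int_t^{T'}X\,ds.$$

Let $Q_N$ be the Girsanov measure under which $\sigma B$ has drift $-N1_{[t,T]}$, where $N>0$. It agrees with $P$ on $\mathcal F_t$, and $\sup X\in L^2(Q_N)$ by (2.1). The first term on the right has nonnegative conditional $Q_N$-mean given $\mathcal F_t$. Since $I$ is $\mathcal F_t$-measurable,
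$$\mathbb E[I^-]\le\|\psi'+\alpha\psi\|_\infty\,\mathbb E_{Q_N}\int_t^{T'}X\,ds.$$
On the other hand, (1.1) gives
$$0\le\mathbb E_{Q_N}X(T')\le\xi+\alpha\,\mathbb E\int_0^tX\,ds-\big(NK(T)-\alpha\big)\mathbb E_{Q_N}\int_t^{T'}X\,ds.$$
Letting $N\to\infty$ shows that $I\ge0$ a.s. A countable family of pairs $(t,\varphi)$ and the continuity of $F$ give the claim.

*Sufficiency.* For every rate, Fubini's theorem gives
$$F(t,u)=\ell(u-t)X(t)-\ell(u)M(t)+\int_0^t\ell'(u-s)\big(M(t)-M(s)\big)ds.\tag{2.6}$$
Thus $X(t)-\Phi(t,u)$ is the mean of $M(t)-M(s)$ under the probability measure on $[0,t]$ with distribution function $s\mapsto\ell(u-s)/\ell(u-t)$. If $\ell(0+)=\infty$, this measure concentrates at $t$ as $u\downarrow t$. Then $X(t)=\lim_{u\downarrow t}\Phi(t,u)\ge0$.

If $\ell(0+)<\infty$, then $K*L=1$ forces $b>0$. Letting $u\downarrow t$ in (2.6) gives $(\ell*M)'(t)=\ell(0+)(X(t)-\Phi(t,t))$. With $\kappa=\ell(0+)/b$ and $\beta=\sigma/b$, the identity $L*M=G$ becomes
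$$dX=(\alpha-c)X\,dt+\kappa\big(\Phi(t,t)-X\big)dt+\beta X\,dB.\tag{2.7}$$
Since $\Phi(t,t)\ge0$, variation of constants gives $X>0$. $\square$

**Theorem 2.4 (Delayed information).** *If $\mathbb G$ is delayed, a $\mathbb G$-predictable rate is admissible if and only if $c\le\bar c$. A deterministic rate is solvent if and only if $c\le\bar c$.*

*Proof.* Sufficiency is Theorem 2.2. Let $c$ be admissible, and fix $0\le t_0<t_1<T$ with $t_1-t_0\le\delta$. On $[t_0,t_1]$ the rate is $\mathcal F_{t_0}$-measurable.

For deterministic $\theta\in C[t_0,t_1]$, let $Q_\theta$ be the Girsanov measure under which $\sigma B$ has drift $\theta1_{[t_0,t_1]}$. By (2.1), $x_\theta(t)=\mathbb E_{Q_\theta}[X(t)\mid\mathcal F_{t_0}]$ has a continuous version. It satisfies
$$x_\theta(t)=g_0(t)+\int_{t_0}^t\big\{\alpha-c(s)+K(t-s)\theta(s)\big\}x_\theta(s)\,ds,\tag{2.8}$$
where $g_0$ is continuous, $\mathcal F_{t_0}$-measurable and independent of $\theta$. Theorem 2.3 with $u=T$ gives
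$$F(t_0,T)+\int_{t_0}^t\ell(T-s)\big(\bar c(s)-c(s)\big)x_\theta(s)\,ds\ge0,\qquad t\in[t_0,t_1].\tag{2.9}$$
For fixed $\omega$, the solution of (2.8) is unique and depends continuously on $\theta$. By separability, outside one null set, (2.9) holds for these solutions for all $\theta$ simultaneously. By admissibility we may also assume that $x_0(t)>0$ for a.e. $t$. Fix such an $\omega$.

Let $[r_0,r_1]$ be an interval on which $x_0>0$, and let $0\le f\in C_c(r_0,r_1)$. Approximate $f-\int_{r_0}^\cdot(\alpha-c)f\,ds$ uniformly on $[r_0,r_1]$ by a smooth function $w$ which vanishes near $r_0$ and to its left. Then $y=L*w'$ is continuous and $K*y=w$. The solution of
$$z=w+\int_{r_0}^\cdot(\alpha-c)z\,ds$$
is uniformly close to $f$, so $x_0+z>0$ on $[r_0,r_1]$. Set $\theta=y/(x_0+z)$ there, and extend it by zero to the left and continuously to the right. By uniqueness in (2.8), $x_\theta=x_0+z$ up to time $r_1$.

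Insert this in (2.9) at $t=r_1$ and let $z\to f$. We obtain a lower bound on $\int\ell(T-s)(\bar c-c)f\,ds$ which does not depend on $f$. Scaling $f$ shows that the integral is nonnegative. Hence $c\le\bar c$ a.e. on $\{x_0>0\}$, and so a.e. on $[t_0,t_1]$.

For deterministic $c$, take $t_0=0$ and any $t_1<T$. Then $x_0=m^c>0$ automatically, so solvency suffices for the argument. $\square$

**Corollary 2.5.** *Under the rate $c_{\rm M}$, the cash flow becomes negative before $T$ with positive probability.*

*Proof.* We have
$$\exp\int_0^tc_{\rm M}\,ds=\frac{\Lambda(0)}{\Lambda(t)},\qquad\exp\int_0^t\bar c\,ds=e^{\alpha t}\frac{\ell(T-t)}{\ell(T)}.\tag{2.10}$$
The second function is integrable on $(0,T)$ and the first is not. So $c_{\rm M}\le\bar c$ fails. $\square$

## 3 Convex ordering of normalised cash flows

Without memory, $Z^c$ does not depend on $c$, which is why Merton's problem is explicit. With memory it does depend on $c$, but monotonically.

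**Theorem 3.1.** *Let $c_1\le c_2\le\bar c$ be deterministic rates. For every $t<T$ and every convex function $\phi$ on $(0,\infty)$,*
$$\mathbb E\phi\big(Z^{c_2}(t)\big)\le\mathbb E\phi\big(Z^{c_1}(t)\big).$$

We shall represent $Z^c(t)$ as a partition function of pinning type (see [10]), in which consumption lowers the renewal rate. The coupling below adapts the classical one for renewal processes with decreasing failure rate [8]. Other convex comparisons of partition functions can be found in [16].

*Proof.* By monotone convergence, we may assume that $\phi$ is a maximum of finitely many affine functions. In Steps 1–3 we also assume that $K$ is smooth on $[0,\infty)$. Then $\ell$ solves $K(0)\ell+K'*\ell=-bK'$, so it is smooth on $[0,\infty)$ and $h$ is bounded.

*Step 1: a representation.* For deterministic $c\le\bar c$ put
$$\rho(u,s)=\alpha+h(u-s)-c(s)\ge0,\qquad\bar Z(u)=\Phi(u,u)/m^c(u).$$
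By (2.5), $\partial_s(\Phi(s,u)/m^c(s))=\rho(u,s)\big(Z^c(s)-\Phi(s,u)/m^c(s)\big)$. By (2.7), $dZ^c=\kappa(\bar Z-Z^c)dt+\beta Z^cdB$. With $e(u,t)=\exp(\beta(B(t)-B(u))-\frac12\beta^2(t-u))$, variation of constants gives
$$\begin{aligned}
Z^c(t)&=e^{-\kappa t}e(0,t)+\int_0^t\kappa e^{-\kappa(t-u)}e(u,t)\bar Z(u)\,du,\\
\bar Z(u)&=e^{-\int_0^u\rho(u,r)dr}+\int_0^u\rho(u,s)e^{-\int_s^u\rho(u,r)dr}Z^c(s)\,ds.
\end{aligned}\tag{3.1}$$

On a separate probability space with expectation $\mathbf E$, run an on/off process backwards from time $t$ to time $0$. It starts on. When on, it switches off at rate $\kappa$. If it switched off at time $u$, it switches on at time $s<u$ at rate $\rho(u,s)$. The set $S$ of times at which it is on is a finite union of intervals.

The kernels in (3.1) are pathwise bounded, so iterating (3.1) gives a convergent Neumann series. Its $k$-th term is the contribution of the trajectories with exactly $k$ switches to the expectation below. Therefore
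$$Z^c(t)=\mathbf E\exp\Big(\beta\int_SdB-\tfrac12\beta^2|S|\Big).\tag{3.2}$$

*Step 2: a coupling.* Drive the processes for $c_1$ and $c_2$ by the same two independent Poisson processes. The first has rate $\kappa$ on $[0,t]$, and at its points any process that is on switches off. The second has unit intensity on $[0,t]\times[0,\alpha+h(0)]$. At a point $(s,y)$ of the second, process $i$ switches on if it has been off since time $u_i$ and $y<\alpha+h(u_i-s)-c_i(s)$.

We claim that whenever process 1 is off, process 2 is off and $u_2\ge u_1$. Points of the first kind preserve this property, because time runs backwards. Points of the second kind preserve it because
$$\alpha+h(u_2-s)-c_2(s)\le\alpha+h(u_1-s)-c_1(s).$$
Hence $S_2\subseteq S_1$.

*Step 3: Gaussian comparison.* Take independent copies $(S_1^j,S_2^j)$, $j\le n$, of the coupled pair. Given these sets, the Gaussian vectors $(\beta\int_{S_i^j}dB)_{j\le n}$ have covariances $\beta^2|S_i^j\cap S_i^k|$, which are entrywise smaller for $i=2$. Kahane's inequality (Section 5.2) gives the required order for the two empirical means corresponding to (3.2). Each summand has second moment at most $e^{\beta^2t}$, so these means converge in $L^2$ to $Z^{c_i}(t)$. This proves the theorem for smooth $K$.

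*Step 4: general kernels.* Let $K_n=K(\cdot+1/n)$. The Laplace transforms $\hat L_n(z)=1/(z\hat K_n(z))$ converge to $\hat L(z)$ for $z>0$. Hence $L_n[0,r]\to L[0,r]$ for $r>0$. These functions of $r$ are concave, so $\ell_n\to\ell$. The $\ell_n$ are convex, so $\ell_n'\to\ell'$. Thus $\bar c_n\to\bar c$ pointwise. Apply Step 3 to $K_n$ and the rates $c_i\wedge\bar c_n$, and pass to the limit by the stability result of Section 5.1. $\square$

Compare with the rate $0$, and use (2.3) and (2.1) for that rate. This gives
$$\mathbb E\big[Z^c(t)^2+1/Z^c(t)\big]\le R\qquad\text{for all $t<T$ and all deterministic }c\le\bar c.\tag{3.3}$$
In particular, $\ln Z^c(t)$ is uniformly bounded in $L^2(P)$.

## 4 Application: Consumption under logarithmic recursive utility

### 4.1 Optimal deterministic rates

**Theorem 4.1.** *Assume that $\bar c(0)>0$, and put $c^*=c_{\rm M}\wedge\bar c$. For every admissible deterministic rate $c$, the utility $J(c\vee c^*)$ is finite and*
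$$J(c\vee c^*)\ge J(c),$$
*with strict inequality unless $c\ge c^*$ a.e. In particular, if $\bar c\le c_{\rm M}$, then $\bar c$ is the unique optimal deterministic rate.*

*Proof.* By Theorem 2.4, $c\le\bar c$, and $c\vee c^*$ is admissible. By (2.10), $\int_0^T\Lambda\bar c\,dt=\int_0^T\lambda(t)\int_0^t\bar c\,ds\,dt$ is finite. Writing $X^c=m^cZ^c$ and using Fubini's theorem, we get
$$J(c)=\int_0^T\lambda(\ln\xi+\alpha t)\,dt+\int_0^T(\lambda\ln c-\Lambda c)\,dt+\int_0^T\lambda\,\mathbb E\ln Z^c(t)\,dt.\tag{4.1}$$
The last integral is finite by (3.3). It is nondecreasing in $c$, by Theorem 3.1 with $\phi=-\ln$.

The function $x\mapsto\lambda\ln x-\Lambda x$ is strictly increasing on $(0,c_{\rm M}]$, and its maximum $\lambda(\ln c_{\rm M}-1)$ is integrable in $t$. Finally, $c^*$ is bounded away from zero, so the middle integral is finite for $c\vee c^*$. The assertions follow. $\square$

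**Corollary 4.2.** *Let $K=K_H$ with $0<H<\frac12$, and let $\gamma\ge2\alpha$. For every $\sigma\neq0$, the unique optimal deterministic rate is*
$$c^*(t)=\alpha+\frac{H+\frac12}{T-t}.$$

*Proof.* Put $r=T-t$. If $\alpha>0$, then
$$c_{\rm M}(t)\ge\frac{2\alpha}{1-e^{-2\alpha r}}=\alpha+\alpha\coth(\alpha r)\ge\alpha+\frac1r.$$
If $\alpha=0$, then $c_{\rm M}(t)\ge1/r$ directly. In both cases $\bar c\le c_{\rm M}$. $\square$

Within this range the optimal rate depends on the memory and not on the discount rate.

### 4.2 Vanishing memory

We first describe the limit problem. Let $\mathcal E(t)=\exp((\alpha-\frac12\sigma^2)t+\sigma B(t))$. For a predictable process $C\ge0$ of consumed amounts, define the memoryless cash flow and the utility by
$$\hat X^C(t)=\mathcal E(t)\Big(\xi-\int_0^t\frac{C}{\mathcal E}\,ds\Big),\qquad U(C)=\mathbb E\int_0^T\lambda\ln C\,dt.\tag{4.2}$$
Suppose that $\hat X^C\ge0$ and $U(C)>-\infty$. Then $\hat X^C>0$ on $[0,T)$, the process $c=C/\hat X^C$ is a rate, and $\hat X^C=\xi\mathcal E\exp(-\int_0^\cdot c\,ds)$. With $\Psi(x)=x-1-\ln x\ge0$, we have
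$$U(C)\le V_{\rm M}-\mathbb E\int_0^T\lambda\,\Psi(c/c_{\rm M})\,dt,\qquad\text{with equality if }c\le c_{\rm M}.\tag{4.3}$$
Indeed, for $T'<T$ and $\Lambda_{T'}=\Lambda-\Lambda(T')$, Fubini's theorem gives
$$\int_0^{T'}\lambda\Big(\ln c-\int_0^tc\,ds\Big)dt=\int_0^{T'}\lambda\ln\frac{\lambda}{\Lambda_{T'}(0)}\,dt-\int_0^{T'}\lambda\,\Psi\Big(\frac{c\Lambda_{T'}}{\lambda}\Big)dt.$$
Now let $T'\uparrow T$ and use Fatou's lemma. If $c\le c_{\rm M}$, the identity holds for $T'=T$ as well.

**Assumption (V).** The kernels $K_n$ satisfy (K) with the same $A$ and $\eta$. On $(0,T]$ we have $K_n\to1$ and $h_n\to h_\infty$ pointwise, where $h_\infty$ is finite and continuous and $\alpha+h_\infty(T)>0$.

Put $\bar c_\infty(t)=\alpha+h_\infty(T-t)$ and $\ell_\infty(r)=\exp\int_r^Th_\infty\,ds$. Since the $h_n$ are monotone, $h_n\to h_\infty$ and $\ell_n/\ell_n(T)\to\ell_\infty$ uniformly on each $[r,T]$ with $r>0$. Define $\hat F^C$ and $\hat\Phi^C$ by (2.4), with $(\ell_\infty,h_\infty,\hat X^C)$ in place of $(\ell,h,X)$. Let
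$$\mathcal C=\big\{C\ge0\text{ predictable}:\ \hat X^C\ge0\text{ and }\hat F^C\ge0\text{ a.s.}\big\}.$$
The processes $\hat X^C$ and $\hat F^C$ are affine and nonincreasing in $C$. Write $J_n$ and $V_n=\sup_{\mathcal U_{\mathbb G}}J_n$ for the utility and the value with kernel $K_n$.

**Theorem 4.3.** *Assume (V).*

**(i)** *Under delayed information,*
$$\lim_nV_n=V_{\rm d}:=V_{\rm M}-\int_0^T\lambda\,\Psi\Big(1\wedge\frac{\bar c_\infty}{c_{\rm M}}\Big)dt.$$
*The rates $c_{\rm M}\wedge\bar c_n$ are asymptotically optimal.*

**(ii)** *Under full information, $\lim_nV_n=V_{\rm f}:=\sup_{C\in\mathcal C}U(C)$, and the supremum is attained.*

**(iii)** *If $c_{\rm M}\le\bar c_\infty$ on $[0,T)$, then $V_{\rm d}=V_{\rm f}=V_{\rm M}$. Otherwise*
$$V_{\rm d}<V_{\rm f}<V_{\rm M}.$$

*Proof. Step 1: deterministic rates.* The rates $c_n=c_{\rm M}\wedge\bar c_n$ are admissible and converge pointwise to $c_{\rm M}\wedge\bar c_\infty$. For large $n$ they have a common positive lower bound. By stability and (3.3), $\mathbb E\ln Z_n^{c_n}(t)\to-\frac12\sigma^2t$, boundedly in $t$. Dominated convergence in (4.1) gives $J_n(c_n)\to V_{\rm d}$.

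*Step 2: upper bounds.* Now choose $c_n\in\mathcal U_{\mathbb G}$ and a subsequence along which $J_n(c_n)\to\limsup V_n$. Let $X_n$ be the cash flows and $C_n=c_nX_n$. The difference $D_n=X_n-\hat X^{C_n}$ satisfies
$$D_n(t)=\alpha\int_0^tD_n\,ds+\sigma\int_0^tD_n\,dB+\sigma\int_0^t\big(K_n(t-s)-1\big)X_n(s)\,dB(s).$$
By (5.1), (2.1) and Gronwall's lemma, $\sup_t|D_n|\to0$ in $L^p$. We pass to a subsequence along which this holds a.s.

By (4.2) and $X_n\ge0$, the sequences $\sup_tX_n$ and $\int_0^TC_n\,dt$ are then pathwise bounded. Theorem 2.3 therefore yields, a.s. for all $t<u$,
$$\liminf_n\hat X^{C_n}(t)\ge0,\qquad\liminf_n\hat F^{C_n}(t,u)\ge0.\tag{4.4}$$

By Section 5.2, there are convex combinations $\tilde C_n$ of $C_n,C_{n+1},\dots$ which converge a.e. to a predictable $C$. They also satisfy (4.4). Fatou's lemma gives $\hat X^C\ge\limsup\hat X^{\tilde C_n}$. Since $\hat X^{\tilde C_n}\le\xi\mathcal E$ and $\alpha+h_\infty\ge0$, it also gives $\hat F^C\ge\limsup\hat F^{\tilde C_n}$. Hence $C\in\mathcal C$.

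By (2.1), $\ln^+\tilde C_n$ is bounded in $L^2(dt\otimes P)$. Fatou's lemma and concavity give
$$U(C)\ge\limsup U(\tilde C_n)\ge\limsup V_n.\tag{4.5}$$

Under delayed information, Theorem 2.4 gives $C_n\le\bar c_nX_n$. Thus $\limsup(C_n-\bar c_\infty\hat X^{C_n})\le0$ a.e., and the same passage to the limit gives $C\le\bar c_\infty\hat X^C$. By (4.3), $U(C)\le V_{\rm d}$. Together with Step 1, this proves (i).

*Step 3: the lower bound under full information.* Let $C\in\mathcal C$ with $U(C)>-\infty$. Fix $\varepsilon\in(0,1)$ and $N>0$, and put
$$C'=(1-\varepsilon)(C\wedge N),\qquad\zeta=\varepsilon\xi\min_{[0,T]}\mathcal E>0.$$
By (2.5), $\hat\Phi^0\ge\xi\min\mathcal E$. Affinity and monotonicity in $C$ then give $\hat X^{C'}\ge\zeta$ and $\hat\Phi^{C'}\ge\zeta$.

Let $X_n'$ solve (1.1) with kernel $K_n$ and with $C'$ in place of $cX$. Let $F_n'$ and $\Phi_n'$ be the corresponding processes (2.4). Define the stopping time
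$$\tau_n=T\wedge\inf\big\{t:\ X_n'(t)<0\ \text{ or }\ \Phi_n'(t,u)<0\text{ for some }u\in(t,T]\big\}.$$

We claim that $P(\tau_n=T)\to1$. By stability, every subsequence has a further subsequence along which $X_n'\to\hat X^{C'}$ uniformly, a.s. Fix such a path and put $r=\zeta/(4N)$. Then $\Phi_n'\to\hat\Phi^{C'}$ uniformly on $\{u-t\ge r\}$. For large $n$ we therefore have $X_n'\ge\zeta/2$ everywhere, and $\Phi_n'\ge\zeta/2$ on this set and at $t=0$. By (2.5), $\partial_t\Phi_n'\ge-N$ wherever $\Phi_n'\le\zeta/2$. Hence $\Phi_n'\ge\zeta/2-Nr>0$ everywhere, which proves the claim.

Let $X_n''$ be the cash flow for the amounts $C'1_{[0,\tau_n]}$. To see that it is nonnegative, insert positive parts in its equation, as in the proof of Theorem 2.2. The resulting solution equals $X_n'\ge0$ up to $\tau_n$. At later times its drift is nonnegative and $\Theta(t)\ge F_n'(\tau_n,t)\ge0$. So Lemma 2.1 applies.

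Choose a constant rate $a$ with $0<a<\alpha+h_\infty(T)$. It is admissible for large $n$; let $X_n^a$ be its cash flow. By linearity, the amounts
$$C_n=(1-\varepsilon)C'1_{[0,\tau_n]}+\varepsilon aX_n^a$$
have the cash flow $X_n=(1-\varepsilon)X_n''+\varepsilon X_n^a$, which is positive a.e. The ratio $C_n/X_n$ is at most $a+N/(\varepsilon X_n^a)$, and is integrable by (3.3). It is therefore an admissible rate.

The processes $C_n$ converge in measure to a limit which dominates $(1-\varepsilon)C'$. By (3.3), $\ln^-C_n$ is bounded in $L^2(dt\otimes P)$. Fatou's lemma gives
$$\liminf V_n\ge U(C\wedge N)+2\Lambda(0)\ln(1-\varepsilon).$$
Let $N\to\infty$ and $\varepsilon\to0$. Together with (4.5), this proves (ii), including attainment.

*Step 4: the gaps.* We have $V_{\rm d}\le V_{\rm f}\le V_{\rm M}$, which settles the first case of (iii). In the other case, continuity gives $\varepsilon>0$ and a nondegenerate interval $I=[t_0,t_1]\subset(0,T)$ on which $\bar c_\infty+\varepsilon\le c_{\rm M}$.

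By (4.3), only Merton's plan attains $V_{\rm M}$. For that plan,
$$\hat F(t_1,T)=\xi+\xi\int_0^{t_1}\ell_\infty(T-s)\big(\bar c_\infty(s)-c_{\rm M}(s)\big)\frac{\Lambda(s)}{\Lambda(0)}\mathcal E(s)\,ds.$$
The right side is negative when $\mathcal E$ is uniformly close to a positive continuous path which equals $1$ off $I$ and is large enough inside $I$. This event has positive probability, so Merton's plan is not in $\mathcal C$. Since $V_{\rm f}$ is attained, $V_{\rm f}<V_{\rm M}$.

Finally, in the memoryless model consider the rate
$$c=c_{\rm M}\wedge\bar c_\infty+\varepsilon1_I1_{\{\mathcal E\le2\}}\le c_{\rm M}.$$
By the equality in (4.3), its utility exceeds $V_{\rm d}$. Put $k=\max_Ic_{\rm M}$. The integrand in $\hat F(t,u)$ can be negative only where $s\in I$, $\mathcal E(s)\le2$ and $h_\infty(u-s)\le k$. There $\ell_\infty(u-s)\le e^{kT}\ell_\infty(u)$, so the integrand is at least $-2\varepsilon\xi e^{kT}\ell_\infty(u)$. Hence
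$$\hat F(t,u)\ge\xi\ell_\infty(u)\big(1-2\varepsilon Te^{kT}\big),$$
which is nonnegative once $\varepsilon$ is small enough. This plan lies in $\mathcal C$, so $V_{\rm f}>V_{\rm d}$. $\square$

**Corollary 4.4.** *Let the information be full or delayed.*

**(a)** *Let $K=K_H$ and let $\gamma$ be constant. As $H\uparrow\frac12$, the value tends to $V_{\rm M}$ if and only if $1/\Lambda(0)\le\alpha+1/T$. For $\alpha=0$ this means $\gamma\le0$.*

**(b)** *Let $K(t)=1-\varepsilon+\varepsilon e^{-\mu t}$ with $\mu>0$. As $\varepsilon\downarrow0$, the value tends to a finite limit strictly below $V_{\rm M}$, although $K-1$ and all its derivatives tend to zero uniformly.*

*Proof.* Assumption (V) holds with $h_\infty(r)=1/r$ in (a) and with $h_\infty=\mu$ in (b).

In (a) with $\gamma\ne0$, the function $r\mapsto c_{\rm M}(T-r)-1/r$ has derivative
$$\frac1{r^2}-\frac{\gamma^2}{4\sinh^2(\gamma r/2)}\ge0.$$
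For $\gamma=0$ the function vanishes. So $c_{\rm M}\le\bar c_\infty$ holds on $[0,T)$ if and only if it holds at $t=0$.

In (b), $\bar c_\infty$ is bounded and $c_{\rm M}$ is not. $\square$

## 5 Appendix

### 5.1 Estimates for Volterra integrals

We record a standard estimate in the form used above; compare [3, Section 2]. Let $p>3/\eta$ and $q=2p/(p-2)$. Let $K_1,K_2$ be nonnegative, nonincreasing and bounded by $At^{\eta-1/2}$ on $(0,T]$, and put $k=K_1-K_2$. For predictable $g\in L^p(dt\otimes P)$, the integral below has a continuous version, and
$$\mathbb E\sup_{r\le t}\Big|\int_0^rk(r-s)g(s)\,dB(s)\Big|^p\le R\,\|k\|_{L^q(0,T)}^{p/2}\,\mathbb E\int_0^t|g|^p\,ds.\tag{5.1}$$

To prove this, extend the kernels by zero to the negative axis. Since $(x-y)^q\le x^q-y^q$ for $x\ge y\ge0$,
$$\|K_i(r+\Delta-\cdot)-K_i(r-\cdot)\|_{L^q(0,T)}^q\le2\int_0^\Delta K_i^q\,ds.$$
The corresponding increment of $k$ therefore has norm at most $\min(2\|k\|_q,R\Delta^{\eta-1/p})$. By the Burkholder–Davis–Gundy and Hölder inequalities, the increment of the integral has $p$-th moment at most
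$$R\,\|k\|_q^{p/2}\Delta^{(\eta p-1)/2}\,\mathbb E\int_0^t|g|^p\,ds.$$
The exponent of $\Delta$ exceeds $1$, so Kolmogorov's criterion gives (5.1).

With $K_2=0$, Picard iteration yields a unique continuous solution of (1.1), and of the Lipschitz variants used above. One stops when $\int c\,ds$ reaches a given level and solves the drift part pathwise at each iteration.

Gronwall's lemma and (5.1) also give *stability*. Suppose that kernels of the above type converge pointwise, the limit $1$ being allowed. Then they converge in $L^q$, and the solutions converge in $L^p(\Omega;C[0,t])$ in either of two cases:

- the rates are deterministic and converge pointwise and boundedly on $[0,t]$;
- the term $cX$ is replaced by a fixed bounded predictable process.

### 5.2 Three classical results

**Borell's reverse hypercontractivity** [7]; see also [21]. Let $\mathcal T_r$ multiply the $k$-th Wiener chaos by $r^k$. For $0\le Y\in L^2(P)$ and $a\ne0$, write $\|Y\|_a=(\mathbb EY^a)^{1/a}$. If $a'<a<1$ are nonzero and $0\le r\le\sqrt{(1-a)/(1-a')}$, then $\|\mathcal T_rY\|_{a'}\ge\|Y\|_a$. We used $a=\frac12$, $a'=-1$ and $r=\frac12$.

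**Kahane's convexity inequality** [17]. Let $(g_j)_{j\le n}$ and $(g_j')_{j\le n}$ be centred Gaussian vectors with $\mathbb E[g_jg_k]\le\mathbb E[g_j'g_k']$ for all $j,k$. For every convex Lipschitz function $\phi$,
$$\mathbb E\phi\Big(\frac1n\sum_je^{g_j-\frac12\operatorname{Var}g_j}\Big)\le\mathbb E\phi\Big(\frac1n\sum_je^{g_j'-\frac12\operatorname{Var}g_j'}\Big).$$

**Convex combinations** [11, Lemma A1.1]. Let $f_n$ be nonnegative measurable functions on a finite measure space. There are finite convex combinations of $f_n,f_{n+1},\dots$ which converge a.e., as $n\to\infty$, to a $[0,\infty]$-valued function.
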